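# Affine Policies and Intractability in Dynamic Robust Optimization: A Dichotomy for Invertible Linear Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study min-max control of a fixed, time-invariant linear plant with rational coefficients and an invertible state matrix. An instance specifies a horizon, intervals and linear prices for the disturbances, and separable convex piecewise-affine costs on the outputs and controls. These data may vary over time.

We prove that such plants fall into two classes, separated by an algebraic condition on their impulse responses. If the condition holds, every feasible instance has a worst-case optimal affine policy, computable by linear programming. If it fails, optimal polynomial policies can require degree linear in the horizon $T$, and computing the optimal value or an optimal first decision is PSPACE-hard for binary-encoded data. Moreover, exact linear formulations of the value, as a function of the prices, can then require $2^{\Omega(\sqrt T)}$ inequalities. So, unless P = PSPACE, affine policies are optimal for every plant in this family that can be controlled optimally in polynomial time.

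We also show that lattice uncertainty sets with dependence across periods make single-item inventory control PSPACE-hard to approximate within an additive constant, even with polynomially bounded integer data.

## 1 Introduction

Dynamic robust optimization has two standard solution methods. Dynamic programming is exact, but its value functions can be too complicated to compute. Decision rules, most often affine in the observed disturbances, lead to small convex programs [Ben-Tal et al., 2004], but may lose optimality. It is therefore natural to ask which models affine rules solve exactly, and whether a more elaborate method could solve others.

Our running example is the core of the supply contract model of Ben-Tal et al. [2005].

**Problem 1.** *A retailer's inventory follows $I_{t+1}=I_t+q_t-d_t$. She chooses the order $q_t$ before seeing the demand $d_t$, which lies in a known interval, and minimizes the worst-case sum of convex ordering and inventory costs. Can the model still be solved efficiently after adding costs on cumulative orders, autocorrelated demand, a warehouse, costs for changing the order quantity, or precedence relations among the demands?*

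For the basic model, Bertsimas et al. [2010] proved that affine policies are optimal when ordering costs are linear. They also gave a counterexample with cumulative order bounds. Iancu, Sharma and Sviridenko [2013], our starting point, extended optimality to all convex costs and traced it to supermodularity. They proposed this as a general way of recognizing models with optimal affine policies. They also suggested lattice uncertainty sets and models of evolving forecasts as further applications.

Other sufficient conditions for affine optimality appear in Bertsimas and Goyal [2012], Ardestani-Jaafari and Delage [2016], Simchi-Levi et al. [2019], and Murthy and Padmanabhan [2026]. Leclère [2026] gives a necessary and sufficient condition for two-stage problems in which every right-hand side may depend on the uncertainty in any affine way. In our setting, the plant fixes that dependence and the number of stages grows.

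The familiar hardness results for adjustable problems let the dimension grow [Ben-Tal et al., 2004] or use discrete decisions [Grüne et al., 2026]. They do not determine the complexity of a given low-dimensional plant with continuous decisions. Nor does a counterexample to affine optimality, since quadratic policies or a suitable dynamic program might still succeed.

This paper makes three contributions.

- For rational time-invariant plants with invertible state matrix, interval disturbances and separable convex piecewise-affine costs, we characterize the plants for which affine policies are always optimal. They are those that decompose into scalar, deterministic and uncontrolled parts. Sufficiency follows from the scalar theorem of Iancu et al. [2013]; necessity is new.
- For *every* other plant in this family, exact solution is PSPACE-hard. We also prove unconditional lower bounds on the degree of optimal policies and on the size of exact linear formulations. These results use time-varying data of widely different magnitudes, and do not exclude good approximations.
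- With lattice uncertainty across periods, even the scalar inventory model is PSPACE-hard. Here the data are small integers, and hardness holds with a constant additive gap.

The dichotomy resembles that of Thapper and Živný [2016] for finite-valued constraint satisfaction, where one basic linear program solves every tractable case.

Section 2 states the two questions precisely. Sections 3 and 4 answer them and return to Problem 1, and Section 5 concludes. The Appendix collects the results we cite and two technical proofs.

### 1.1 Notation

We write $x_+=\max(x,0)$. The symbols $B_k$ and $E_l$ denote columns of $B$ and $E$, and $C_i$ denotes a row of $C$. Linear functionals are row vectors. A *cost function* is a convex function of one variable that is piecewise affine, with finitely many rational pieces, on a nonempty closed rational interval, and is $+\infty$ elsewhere. The interval may be unbounded. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the plant.

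## 2 Problem Statement

A *plant* consists of rational matrices $(A,B,E,C)$, where $A$ is $n\times n$. It evolves according to

$$x_1=0,\qquad x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_{t+1}.$$

An *instance* lists, for $t=1,\dots,T$:

- a compact interval and a price $p_{t,l}$ for each disturbance $w_{t,l}$;
- a cost function $c_{t,k}$ with bounded domain for each control $u_{t,k}$;
- a cost function $h_{t,i}$ for each output $y_{t,i}$.

The data are rational and encoded in binary. Intervals may be single points. A nonzero initial state can be absorbed into the output costs.

A policy chooses $u_t$ as a function of $w_1,\dots,w_{t-1}$. The optimal value is

$$J^\star=\min_{\text{policies}}\ \sup_w\ \sum_{t=1}^T\Big[\sum_i h_{t,i}(y_{t,i})+\sum_k c_{t,k}(u_{t,k})+\sum_l p_{t,l}w_{t,l}\Big].$$

The instance is *feasible* if $J^\star<\infty$. Optimality always means worst-case optimality.

A *linear formulation* of an instance is a system of linear inequalities, possibly with auxiliary variables, whose projection is $\{(p,\tau):\tau\ge J^\star(p)\}$. Here the prices vary and all other data are fixed. Its size is the number of inequalities. Any exact linear robust counterpart in which the prices enter only the right-hand side, affinely, is such a formulation.

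**Problem 2.** *For which plants are affine policies optimal in every feasible instance? Can other plants be solved exactly by polynomial policies of low degree, by small linear formulations, or by any polynomial-time algorithm?*

The second question keeps the scalar plant of Problem 1 and changes the uncertainty set.

**Problem 3.** *In Problem 1, with costs and prices as above, let $d_t=\mu_t+\lambda_tw_t$, where $\lambda_t\ge0$ and $w$ belongs to the lattice polytope*

$$\mathcal W=\{w\in[0,1]^T:\ w_s\ge w_t\text{ for every edge }(s,t)\text{ of a given directed graph}\}.$$

*Can the optimal value be computed or approximated efficiently?*

## 3 Discussion of Problem 2

Assume that $A$ is invertible. For $s\in\mathbb Z$, the *response* of control $k$ at time $s$ is the function

$$(i,t)\mapsto C_iA^{t-s}B_k,$$

defined for all outputs $i$ and all $t\in\mathbb Z$. The response of disturbance $l$ is defined in the same way, with $E_l$ in place of $B_k$. Two responses *meet* if both are nonzero at some $(i,t)$.

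**Definition 1.** *The plant is* aligned *if every control response is proportional to every disturbance response that it meets.*

**Theorem 1.** *Fix a plant with $A$ invertible.*

1. *If the plant is aligned, every feasible instance has an optimal affine policy, computable by a linear program of polynomial size. If, in addition, every nonzero disturbance response meets a control response, then every feasible instance has a linear formulation of polynomial size.*

2. *If the plant is not aligned, the following hold, even for output costs that are finite everywhere.*

   (a) *For every $N\ge3$, some instance with horizon $O(N)$ has no optimal policy that is polynomial of degree at most $N-2$ in the disturbances. In particular, affine policies are not always optimal.*

   (b) *Comparing $J^\star$ with a given rational number is PSPACE-hard. So is computing the first control of an optimal policy.*

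   (c) *For every $k$, some instance with horizon $O(k^2)$ requires linear formulations of size $2^{\Omega(k)}$.*

The extra hypothesis in part 1 excludes a subsystem that no control can influence. Such a subsystem affects the value, but not the choice of policy.

The idea behind part 2 is as follows. In an aligned plant, a control that cancels a disturbance in one output cancels it everywhere. In any other plant, some cancellation leaves a trace, which can serve as a memory. Suitable costs then make each stage either maximize or average over two increments of that memory.

### 3.1 Proof of Theorem 1

#### 3.1.1 Aligned Plants

A *scalar problem* has one state variable $\xi$ and a finite sequence of steps of three kinds:

- the controller adds a bounded amount to $\xi$ and pays a cost function of that amount;
- nature adds an amount from a compact interval, at a linear price;
- a cost function of $\xi$ is charged.

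The following is the result of Iancu et al. [2013, Theorems 2 and 4], with interval constraints made explicit.

**Lemma 1.** *A scalar problem with finite value $J$ has an affine non-anticipative policy, and affine majorants of its individual costs under that policy, whose sum is at most $J$ for all disturbances.*

*Proof.* See Section 6.2. □

*Proof of part 1.* Suppose a control response meets a disturbance response, so that the two are proportional. Any third response that meets them is of the opposite kind to one of them, and hence is proportional to both. The responses that meet a response of the opposite kind therefore split into classes of proportional responses, and no response outside a class meets that class.

Form one group of inputs for each class, one for the remaining controls, and one for the remaining disturbances. Each $y_{t,i}$ depends on at most one group. The Bellman recursion thus separates into a sum over the groups.

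The remaining controls form a deterministic linear program. The remaining disturbances contribute a constant that does not depend on the policy. In a class with representative response $R$, the affected outputs are $y_{t,i}=R(i,t)\xi_t$, where $\xi_t$ is a fixed weighted sum of the inputs of that class up to time $t$. This is a scalar problem.

By Lemma 1, each scalar problem is solved by optimizing over affine policies and affine majorants. Every constraint requires an affine function of $w$ to be nonpositive on a box, which takes $O(T)$ linear inequalities. This gives the linear program.

Under the additional hypothesis, the remaining disturbances have zero responses and incur only their prices. The linear program then computes $J^\star$, and the prices enter only its right-hand side. □

#### 3.1.2 Ladders

We use moving coordinates. After period $t$, let

$$X=\sum_{s\le t}A^{-s}(Bu_s+Ew_s).$$

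Each input adds a multiple of a vector $A^{-s}B_k$ or $A^{-s}E_l$ to $X$. Each output is a functional $C_iA^t$ evaluated at the current $X$. We may rescale these vectors and functionals by nonzero rationals, adjusting the instance accordingly.

A *ladder of length $N$* consists of $N+1$ consecutive *rungs*, followed by a final output $\ell_{N+1}$. Rung $j\le N$ contains, in order of time, a control $e_j$, two disturbances $d_j,d'_j$ (in either order), and an output $a_j$. Rung $N+1$ has only a control and an output. We require

$$a_je_j=1,\qquad \gamma_j:=\ell_je_j,\qquad \ell_{j-1}:=\ell_j-\gamma_ja_j\qquad(j\le N+1),$$

$$\ell_jd_j=\ell_jd'_j=a_jd'_j=1,\qquad \theta_j:=a_jd_j>0\qquad(j\le N).$$

**Lemma 2.** *A fixed plant with $A$ invertible that is not aligned has, for every $N$, a ladder of length $N$ that starts in period 1 and spans $O(N)$ periods. It can be constructed in time polynomial in $N$.*

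*Proof.* See Section 6.2. □

Fix every input outside the ladder at zero, and give every other output zero cost. For a constant $r_0$, define the memory before rung $j$ as $r=r_0+\ell_{j-1}X$.

Choosing the control $u$ of that rung is the same as choosing $z=a_jX+u$. Note that $\ell_{j-1}e_j=0$. So, if nature then adds $vd_j+wd'_j$, the output of the rung and the new memory are

$$z+\theta_jv+w\qquad\text{and}\qquad r+\gamma_jz+v+w.\tag{1}$$

We now specify the recursion that the ladder will simulate. Label each $j\le N$ as *maximizing* or *averaging*, and take parameters

$$r_0\le0,\qquad b_j>0,\quad \sum_jb_j\le\tfrac12,\qquad \omega_j\in[\tfrac12,1],\qquad f_j\in[0,1].$$

Let $F_N(r)=(1+r)_+$ and

$$F_{j-1}(r)=\begin{cases}\dfrac12\max\big\{F_j(r),\ \omega_j\big(F_j(r+b_j)-f_j\big)\big\},& j\text{ maximizing},\\[2mm] \dfrac{F_j(r)+\omega_jF_j(r+b_j)}{1+\omega_j},& j\text{ averaging}.\end{cases}\tag{2}$$

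Given a tolerance $0<\delta\le\min_jb_j$, put

$$\Delta=(N+1)\delta\le1,\qquad M=16\big(1+\max_j|\gamma_j|\big)/\delta.$$

The controls have zero cost on a large interval, fixed in the proof below. Each rung has a continuous output cost $h$ with $h(0)=0$. Dropping the index $j$, the rungs are defined as follows.

- **Averaging rung.** Take $v=0$ and $w\in[0,b]$. The slope of $h$ is $-M\omega$ below $b/2$ and $M$ above. The price of $w$ is $-h(b)/b$.
- **Maximizing rung.** Take $v\in[-S,0]$, where $S=\max(4,2/\theta)$, and $w\in[0,b]$. The slopes of $h$ are $-M$, $M$ and $M(2/\omega-1)$, with breakpoints $-b/2$ and $b/2$. The price of $v$ is $h(-\theta S)/S$, and that of $w$ is $-(h(b)+f)/b$.
- **Rung $N+1$.** Take $h(z)=M|z|$.

The final cost is $(1+r)_+$, where $r=r_0+\ell_{N+1}X$. All these costs are convex. The numbers $f_j$ affect only the prices, and do so affinely.

The averaging rung is the replication argument of the binomial option model [Cox et al., 1979]: the control acts as a bet that equalizes two outcomes. In the maximizing rung, the bet is instead placed against the outcome $v=-S$, after which the remaining value is nearly zero.

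**Lemma 3.** *With suitable control bounds, of polynomial bit length and independent of the $f_j$, this instance satisfies*

$$|J^\star-F_0(r_0)|\le\Delta.$$

*If rung 1 is maximizing, the first control $z_1$ of every optimal policy satisfies $|Mz_1+F_0(r_0)|\le2\Delta$.*

*Proof.* By induction, $F_j$ is nondecreasing and 1-Lipschitz, and

$$0\le F_j(r)\le\Big(1+r+\sum_{i>j}b_i\Big)_+.$$

Let $\rho_j=2\sum_{i\le j}b_i\le1$. Then $F_j\le2$ on $(-\infty,\rho_j]$, and $F_j=0$ on $(-\infty,-2]$.

First leave the controls unbounded. By (1), the cost-to-go after rung $j$ is a convex function $G_j$ of the memory alone, with $G_{N+1}(r)=(1+r)_+$. We prove by backward induction that, for $j\le N$,

$$|G_j(r)-F_j(r)|\le(N+1-j)\delta\qquad(r\le\rho_j).\tag{3}$$

Since $G_j$ is convex and never equals $+\infty$, this also shows that it is finite everywhere.

Fix $j\le N+1$ and $r\le\rho_{j-1}$. Let $\Phi(z)$ be the worst-case cost from rung $j$ onward when $z$ is chosen. It is convex in $z$, and nature attains her maximum at a vertex of her box.

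Suppose $|z|\le8/M$. Then $|z|\le b_j/2$ and $|\gamma_jz|\le\delta$, so for $j\le N$ the new memory is at most $\rho_j$. The costs of the rung, including prices, are:

| Rung | $(v,w)$ | Cost |
|---|---|---|
| averaging | $(0,0)$ | $-M\omega z$ |
| averaging | $(0,b)$ | $Mz$ |
| maximizing | $(0,0)$ | $Mz$ |
| maximizing | $(0,b)$ | $M(2/\omega-1)z-f$ |
| maximizing | $(-S,0)$ | $-Mz$ |
| maximizing | $(-S,b)$ | at most $-Mz$ |

In the last two rows the new memory is at most $-3$, where $F_j$ vanishes. Hence, on $|z|\le8/M$, we have $|\Phi-\Psi|\le(N+2-j)\delta\le\Delta$, where

$$\Psi(z)=\begin{cases}M|z|+F_N(r),&j=N+1,\\ \max\{F_j(r)-M\omega z,\ F_j(r+b)+Mz\},&\text{averaging},\\ \max\{-Mz,\ F_j(r)+Mz,\ F_j(r+b)-f+M(2/\omega-1)z\},&\text{maximizing}.\end{cases}$$

In each case $\Psi$ has minimum $F_{j-1}(r)$, attained at a point $z^\star$ with $M|z^\star|\le2$. All its slopes have absolute value at least $M/2$. In the maximizing case, $-Mz^\star=F_{j-1}(r)$ and the slopes have absolute value at least $M$.

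It follows that

$$\Phi(\pm8/M)\ge F_{j-1}(r)+3-\Delta>F_{j-1}(r)+\Delta\ge\Phi(z^\star).$$

By convexity, every minimizer of $\Phi$ lies in $[-8/M,8/M]$, which proves (3). Such a minimizer $\hat z$ satisfies $\Psi(\hat z)\le\Psi(z^\star)+2\Delta$. In a maximizing rung, this gives $M|\hat z-z^\star|\le2\Delta$.

Finally, the policy that always minimizes $\Phi$ keeps the memory in the stated ranges and has $|z|\le1$. The relation $u=z-a_jX$ then bounds its controls, recursively, by a computable number of polynomial bit length. Imposing this bound leaves the value unchanged. Every optimal policy of the bounded instance is therefore optimal for the unbounded one, and the claim about $z_1$ follows. □

#### 3.1.3 The Three Lower Bounds

*Proof of part 2(a).* Let every rung $j\le N$ be averaging, with $\omega_j=1$ and $b_j=b=1/(2N)$. Take $r_0=-1-(N-1)b$, and choose $\delta$ so that $3\Delta<b2^{-N}$.

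Let $w_j=b(1+\sigma_j)/2$, where the $\sigma_j$ are independent uniform signs. The function $g=(1+r_0+\sum_jw_j)_+$ equals $b$ if all signs are positive, and zero otherwise. By Lemma 3, $J^\star\le\mathbb Eg+\Delta\le2$.

Suppose an optimal policy has degree at most $N-2$. Then so does each $z_j$, as a function of $\sigma_1,\dots,\sigma_{j-1}$. Put

$$Y=\sum_{j\le N}M\sigma_jz_j,\qquad R=\sum_{j\le N}|\gamma_jz_j|.$$

By convexity, rung $j$ costs at least $M\sigma_jz_j$, whatever the size of $z_j$. Rung $N+1$ costs at least $|\gamma_{N+1}z_{N+1}|$, and the final cost is 1-Lipschitz. Therefore

$$D:=J^\star-Y-g+R\ge0.$$

We have $\mathbb EY=0$ and

$$\mathbb E|Mz_j|=\mathbb E[Y\sigma_j\operatorname{sign}z_j]\le\mathbb E|Y|.$$

Thus $\mathbb ER\le(\Delta/16)\,\mathbb E|Y|$. Also $\mathbb E|Y|=2\,\mathbb EY_+\le4+2\,\mathbb ER$. Together these give $\mathbb E|Y|\le5$, so $\mathbb ER\le\Delta$ and $\mathbb ED\le2\Delta$.

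Let $\chi=\sigma_1\cdots\sigma_N$. Since $Y$ has degree at most $N-1$, we have $\mathbb E[\chi Y]=0$. Hence

$$b2^{-N}=\mathbb E[\chi g]=\mathbb E[\chi(R-D)]\le3\Delta,$$

a contradiction. □

The other two bounds encode an equation $\sum_jn_j\sigma_j=K$ in variables $\sigma\in\{0,1\}^N$. Here the $n_j$ are positive integers, and $K$ is an integer between $0$ and $\bar n:=\sum_jn_j$. For $0<\varepsilon\le1/(2\bar n)$, set

$$b_j=\varepsilon n_j,\qquad r_0=-\varepsilon K,$$

and choose a rational $\omega_j\in[\frac12,1]$ within $\delta$ of $e^{-b_j}$. Define

$$s(\sigma)=r_0+\sum_jb_j\sigma_j,\qquad \Gamma(\sigma)=\big(1+s(\sigma)\big)\prod_j\omega_j^{\sigma_j}.$$

Then $|s|\le\frac12$, and $\Gamma$ is within $2\Delta$ of $e^{r_0}(1+s)e^{-s}$. Moreover $e^{r_0}\ge\frac12$, and

$$1-(1+s)e^{-s}=\int_0^s te^{-t}\,dt\ge s^2/4.$$

Consequently,

$$\begin{aligned}|\Gamma(\sigma)-e^{r_0}|&\le2\Delta&&\text{if }\sigma\text{ solves the equation},\\ \Gamma(\sigma)-e^{r_0}&\le2\Delta-\varepsilon^2/8&&\text{otherwise}.\end{aligned}\tag{4}$$

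Thus the weights $\omega_j$ turn a convex final cost into a test for equality.

*Proof of part 2(b).* We reduce from quantified subset sum (Fact 3), with the first quantifier existential. Use a maximizing rung for each existential variable and an averaging rung for each universal one. Take $f_j=0$, $\varepsilon=1/(2\bar n)$ and $\Delta=4^{-N}\varepsilon^2/200$. The instance can be built in polynomial time.

Unrolling (2) gives

$$F_0(r_0)=\kappa\ \mathsf O_1\cdots\mathsf O_N\,\Gamma(\sigma).$$

Here $\mathsf O_j$ is the maximum or the uniform average over $\sigma_j$. The constant $\kappa\ge2^{-N}$ is the product of the factors $1/2$ from maximizing rungs and $2/(1+\omega_j)$ from averaging rungs.

If the formula is true, (4) gives $F_0(r_0)/\kappa\ge e^{r_0}-2\Delta$. If it is false, every strategy for the existential variables fails with probability at least $2^{-N}$, and so

$$F_0(r_0)/\kappa\le e^{r_0}+2\Delta-2^{-N}\varepsilon^2/8.$$

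By Lemma 3, both $J^\star/\kappa$ and $-Mz_1/\kappa$ are within $2^{N+1}\Delta$ of $F_0(r_0)/\kappa$. The total error in each case is at most $2^{N+2}\Delta=2^{-N}\varepsilon^2/50$. A rational threshold, computable in polynomial time, therefore separates the two cases for either quantity. □

*Proof of part 2(c).* We embed the correlation polytope in a subset-sum equation, as in Pokutta and Van Vyve [2013] and Avis and Tiwary [2015]. Consider $N=k(k+1)$ binary variables subject to

$$x_i+\bar x_i=1\quad(i\le k),\qquad \bar x_i+\bar x_j+2x_{ij}+x'_{ij}=2\quad(i<j\le k).$$

There is exactly one solution $\sigma^x$ for each $x\in\{0,1\}^k$, and it has $x_{ij}=x_ix_j$. Every left side is at most 5. Reading the equations as digits in base 6 thus gives one equivalent equation with positive coefficients.

Let every rung $j\le N$ be maximizing. For $\zeta\in[0,1]^N$, set $f_j=\eta2^{j-N}\zeta_j$, where $\eta=\varepsilon^2/(16N)$. Unrolling (2) gives

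$$2^NF_0(r_0)=\max_\sigma\Big[\Gamma(\sigma)-\eta\sum_j\zeta_j\sigma_j\prod_{i\le j}\omega_i^{\sigma_i}\Big].$$

By (4), the maximum is attained at a solution when $\delta$ is small. Each product lies in $[1-\varepsilon\bar n-\Delta,\,1]$. Define $\hat J(\zeta)=(2^NJ^\star-e^{r_0})/\eta$. Choosing first $\varepsilon$ and then $\delta$ small enough, Lemma 3 yields

$$\Big|\hat J(\zeta)+\min_x\zeta\cdot\sigma^x\Big|\le\tfrac14\qquad\text{for all }\zeta\in[0,1]^N.\tag{5}$$

Only the prices depend on $\zeta$, and they do so affinely. A linear formulation of size $L$ therefore gives one of size $L+2N$ for

$$\mathcal S=\{(\zeta,\tau):\ \zeta\in[0,1]^N,\ \tau\ge\hat J(\zeta)\}.$$

For $\alpha\in\{0,1\}^k$, let $\zeta^\alpha$ have entry $\alpha_i/2$ at $\bar x_i$, entry $\alpha_i\alpha_j$ at $x_{ij}$, and zeros elsewhere. Writing $|\alpha|=\sum_i\alpha_i$, we have

$$2\,\zeta^\alpha\cdot\sigma^x=(1-\alpha\cdot x)^2+|\alpha|-1.$$

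By (5), the point $\big(\zeta^\alpha,\ (1-|\alpha|)/2+1/4\big)$ belongs to $\mathcal S$. Also by (5), the affine function $2\tau+2\zeta\cdot\sigma^x+1/2$ is nonnegative on $\mathcal S$. Its value at that point is $(1-\alpha\cdot x)^2+1$. Fact 4 gives $L+2N+1\ge2^{\Omega(k)}$. □

### 3.2 Examples and Discussion of the Alignment Condition

For most plants, alignment has a simple form.

**Proposition 1.** *Suppose that $A$ is invertible, $(C,A)$ is observable, and no quotient of distinct eigenvalues of $A$ is a root of unity. The plant is aligned if and only if the following holds: whenever control $k$ and disturbance $l$ both have a nonzero impulse response at the same output, $B_k$ and $E_l$ are parallel eigenvectors of $A$.*

*Proof.* Since $A$ is invertible, a response that vanishes at an output for all $t\ge s$ vanishes there for all $t$. Sufficiency follows.

For necessity, Fact 2 shows that the two impulse responses at the shared output have only finitely many zeros at nonnegative lags. Hence the responses of control $k$ and disturbance $l$ meet at all starting times. Alignment and observability make $A^sB_k$ parallel to $E_l$ for every $s$. Take $s=0$ and $s=1$. □

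For example, suppose also that $(A,[B\ E])$ is controllable, that there is at least one input of each kind, and that some output responds to all inputs. Then affine policies are always optimal exactly when $n=1$.

Invertibility cannot be dropped from the dichotomy. Consider a nilpotent plant with outputs

$$u_t-w_{t-1,1},\qquad u_t-w_{t-1,2},\qquad u_t-w_{t-1,1}-w_{t-1,2}.$$

Its instances split into games with a fixed number of variables, so they are solvable in polynomial time. Yet bounds on these outputs and on $u_t$ can force $u_t=w_{t-1,1}w_{t-1,2}$ at the vertices of the unit square, which no affine policy achieves.

### 3.3 Application to Problem 1

Adding deterministic quantities to orders and demands only translates the outputs. We can therefore make all orders and demands nonnegative. Prices on demand can be absorbed into the other costs, because $d_t=I_t+q_t-I_{t+1}$.

**Corollary 1.** *With time-varying convex piecewise-affine costs, order bounds and disturbance intervals, all conclusions of Theorem 1, part 2, hold for each of the following extensions of Problem 1.*

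1. *Cumulative orders carry a cost.*
2. *Demand follows $d_t=\rho d_{t-1}+w_t$, for a fixed rational $\rho\ne0$.*
3. *Orders are drawn from a warehouse whose stock carries a cost.*
4. *The change $q_t-q_{t-1}$ carries a cost and bounds.*

*Proof.* In cases 1 and 3, $A$ is the identity. Orders and demands both affect the retailer's stock, but only orders affect the second output.

In case 2, the state matrix for inventory and last demand has determinant $\rho$. The inventory response to an order is constant, while its response to a shock begins $-1,\,-(1+\rho)$.

In case 4, take the change as the control and include the last order in the state. Then $\det A=1$, and the inventory responses are $1,2,3,\dots$ and $-1,-1,-1,\dots$.

In each case, two responses meet without being proportional. □

Case 2 is a basic model of evolving forecasts. Iancu et al. [2013] suggested that orders affine in past shocks might be optimal for certain robust forecast models. With interval shocks and general convex costs, this fails for every fixed nonzero rational autoregressive coefficient.

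By contrast, a single stock with proportional decay, several immediate suppliers and several demand streams is aligned.

## 4 Discussion of Problem 3

If orders are fixed in advance and inventory costs are finite, the total cost in Problem 3 is convex and supermodular in $w$. Nature's problem is then solvable in polynomial time. The next result shows that this tractability does not extend to adaptive orders.

**Theorem 2.** *In Problem 3, it is PSPACE-hard to distinguish $J^\star\ge-1$ from $J^\star\le-2$. This holds even when all data are integers bounded by a polynomial in $T$, orders and demands are nonnegative, inventory costs are finite everywhere, and the graph is a disjoint union of stars with edges directed forward in time from their centers.*

*Proof.* Start with a formula from Fact 5, representing truth values by $\pm1$. For each clause with literals $l_1,l_2,l_3$, append two existential variables $s_1,s_2$. Let $\sigma_1,\dots,\sigma_m$ list all the variables, and define

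$$Q(\sigma)=-\sum_{\text{clauses}}(l_1+l_2+l_3-s_1-s_2-1)^2.$$

In a yes-instance, the existential player can force $Q=0$. In a no-instance, every strategy has $\mathbb EQ\le-2$.

Using $\sigma_j^2=1$, write

$$Q=Q_0+\sum_j\sigma_j(k_j+P_j-N_j),$$

where $P_j$ and $N_j$ are nonnegative integer combinations of $\sigma_1,\dots,\sigma_{j-1}$. Let $H=O(m)$ be the sum of the absolute values of all the coefficients, and let $\Lambda=mH$.

Obtain $Q'$ by deleting the summands for which $\sigma_j$ is random. These have mean zero under every strategy, so $\mathbb EQ'=\mathbb EQ$.

**Construction.** For now, allow signed orders and demands, and allow a shock $\sigma_j\in[-1,1]$ to recur in later periods. A *free* order costs nothing and lies in $[-4H,4H]$. All other orders are zero.

Round $j$ consists of step 1 if $\sigma_j$ is random, and of steps 1–4 if it is existential. Below, $I$ denotes the current inventory.

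1. A free order raises or lowers the inventory to a level $y$. Demand $H\sigma_j$ occurs, and $|I|-H$ is charged.
2. The terms of $N_j$ occur as demands, one per period. Then $\Lambda(|I|-H)_+$ is charged.
3. A free order is placed, with no demand, and $|I|$ is charged.
4. The terms of $H\sigma_j+P_j$ occur as demands, one per period. Then $|I|-H$ is charged.

We also charge the constant $Q_0$, and $k_j\sigma_j$ for each existential $j$.

**Upper bound.** Suppose first that all shocks are $\pm1$. In an existential round, choose $y=N_j$ in step 1 and restore the inventory to zero in step 3. The round then costs exactly $\sigma_j(k_j+P_j-N_j)$.

In a random round, let $V_\pm$ be the conditional values of the game with payoff $Q'$ after $\sigma_j=\pm1$. Choose $y=(V_+-V_-)/2$. Since $|y|\le H$, the round costs $-\sigma_jy$, and

$$V_{\sigma_j}-\sigma_jy=(V_++V_-)/2.$$

An existential move cannot increase the conditional value. The total cost is therefore at most the value of the game.

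Extend this policy multilinearly to $[-1,1]^m$. It remains non-anticipative, and convexity preserves the bound. Thus $J^\star\le-2$ in a no-instance.

**Lower bound.** In a yes-instance, let nature draw the random signs uniformly. For each existential sign, let her follow a winning strategy, but reverse its recommendation independently with probability $1/(\Lambda+2)$. After a reversal, the recommendations may be arbitrary.

Fix any ordering policy. A random round costs at least $-\sigma_jy$, which has mean zero.

In an existential round, write $y=N_j+\tau$. Steps 1 and 2 cost at least

$$-\sigma_jN_j-\sigma_j\tau+\Lambda(-\sigma_j\tau)_+.$$

By the triangle inequality, steps 3 and 4 cost at least $\sigma_jP_j$. Let $\tau'$ be $\tau$ times the recommended sign. Conditionally on the past,

$$\mathbb E\big[-\sigma_j\tau+\Lambda(-\sigma_j\tau)_+\big]\ge-\frac{\Lambda+1}{\Lambda+2}\,\tau'+\frac{1}{\Lambda+2}(\tau'+\Lambda\tau')=0.$$

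Hence $J^\star\ge\mathbb EQ'=\mathbb EQ$. Without reversals $Q=0$, and $Q\ge-H$ always. Therefore

$$J^\star\ge-\frac{Hm}{\Lambda+2}\ge-1.$$

**Passage to a lattice.** Give each occurrence of a shock its own coordinate $w_t$, replacing $\sigma_j$ there by $2w_t-1$. Draw an edge from the first occurrence to each later one, and attach the charge $k_j\sigma_j$ to the first. Add the prices

$$-\Lambda'\sum_{\text{edges }(s,t)}(w_s-w_t),$$

where $\Lambda'$ is $\max_t\lambda_t$ times the sum of the Lipschitz constants of the inventory costs.

The lower bound still holds, since nature may stay on the face where all edge inequalities are tight. For the upper bound, use the same orders, as functions of the first occurrences only. Moving off the face changes each inventory by at most $\max_t\lambda_t\cdot\sum_{(s,t)}(w_s-w_t)$. The new prices offset any resulting increase in cost.

Finally, add $4H$ to every order and every demand. This makes them nonnegative without changing the inventories. The horizon is between $m$ and $O(m^2)$, and all data are polynomially bounded integers. □

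### 4.1 Application to Problem 1

Unless P = PSPACE, the lattice version of Problem 1 cannot be solved to additive accuracy $\epsilon$ in time polynomial in the input length, the magnitude of the data and $1/\epsilon$.

The proof, before the passage to a lattice, gives the same conclusion for forecast models in which demands depend on independent interval shocks through nonnegative coefficients that are part of the input.

This is consistent with Iancu et al. [2013]. Their lattice theorem concerns one period, and assumes that supermodularity survives the substitution of certain affine policies. Their multiperiod theorem uses a box. Theorem 2 shows that lattice structure alone cannot replace the box.

## 5 Conclusions

For invertible plants with interval disturbances and separable convex piecewise-affine costs, affine optimality and efficient exact control have the same boundary, unless P = PSPACE. Apart from deterministic and uncontrolled components, the scalar systems of Iancu, Sharma and Sviridenko are all that lies inside it. On the other side, neither policies of bounded degree nor small linear formulations can restore exactness.

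Several questions remain. We have not classified plants with singular state matrix, which include pure delivery delays. We prove PSPACE-hardness, but not membership in PSPACE. Finally, Theorem 1 concerns all instances of a plant, so restricted costs or stationary data may still allow exact solutions.

## 6 Appendix

### 6.1 Background Results

A permutation $\pi$ of $m$ coordinates determines a chain of $m+1$ vertices from $\mathbf0$ to $\mathbf1$ in $[0,1]^m$. For a function $g$ that is finite on this chain, let $g^\pi$ be its affine interpolant there.

**Fact 1** [Lovász, 1983; Iancu et al., 2013, Lemma 1]. *If $g$ is finite and convex on $[0,1]^m$ and supermodular on its vertices, its concave envelope is $\min_\pi g^\pi$. This applies to a convex function of an affine form with nonnegative slopes.*

**Fact 2** (Skolem–Mahler–Lech; see Everest et al. [2003]). *Let $\bar A$ be an invertible rational matrix such that no quotient of distinct eigenvalues is a root of unity. A rational sequence $(a\bar A^me)_{m\ge0}$ is either identically zero or has finitely many zeros.*

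**Fact 3** [Travers, 2006]. *It is PSPACE-hard to decide formulas*

$$\mathsf Q_1\sigma_1\cdots\mathsf Q_N\sigma_N:\ \sum_jn_j\sigma_j=K,$$

*where each $\mathsf Q_j$ is $\exists$ or $\forall$, the $\sigma_j$ range over $\{0,1\}$, and the positive integers $n_j$ are written in binary.*

The first quantifier can be made existential by doubling all the numbers and prepending an existential variable with coefficient 1.

**Fact 4** [Yannakakis, 1991; Braun et al., 2015]. *Let $\mathcal S$ be a projection of a polyhedron defined by $L$ inequalities. Any matrix obtained by evaluating, at points of $\mathcal S$, affine functions that are nonnegative on $\mathcal S$ has nonnegative rank at most $L+1$. The matrix with entries $(1-\alpha\cdot x)^2+1$, for $\alpha,x\in\{0,1\}^k$, has nonnegative rank $2^{\Omega(k)}$.*

**Fact 5.** *Consider a 3-CNF formula whose variables are set in order, each either by an existential player or by a fair coin. It is PSPACE-hard to distinguish whether the maximum probability of satisfying it is 1 or at most $1/2$.*

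These games are due to Papadimitriou [1985]. The gap follows by applying the Cook–Levin theorem to the public-coin, perfectly complete interactive proofs for PSPACE of Shamir [1992].

### 6.2 Technical Results

*Proof of Lemma 1.* We follow the chain interpolation argument of Iancu et al. [2013]. Parametrize each disturbance increasingly by a variable in $[0,1]$. Let $V$ and $V'$ be the convex cost-to-go functions before and after the current step.

We maintain a state $\xi(w)$ that is affine with nonnegative slopes, together with a sum $\Theta(w)$ of affine majorants of past costs, such that

$$\Theta(w)+V(\xi(w))\le J\quad\text{on the cube}.$$

This holds initially, and a disturbance step preserves it.

Before either other kind of step, $J-\Theta$ is an affine majorant of $V\circ\xi$. Fact 1 and the minimax theorem then give convex weights $\lambda_\pi$ with

$$\Theta+\sum_\pi\lambda_\pi(V\circ\xi)^\pi\le J.\tag{6}$$

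If the step charges $h(\xi)$, then $V=h+V'$. Use the majorant $\sum_\pi\lambda_\pi(h\circ\xi)^\pi$. Since $V'\circ\xi\le(V'\circ\xi)^\pi$, inequality (6) preserves the invariant.

In a control step,

$$V(\xi)=\min\{c(-v)+V'(y):\ v+y=\xi\}.$$

Along a nondecreasing sequence of states, optimal splittings can be chosen with both parts nondecreasing. To see this, let $(v,y)$ and $(v',y')$ be optimal at states $\xi\le\xi'$. If $v'<v$, convexity gives

$$V'(\xi'-v)+V'(\xi-v')\le V'(y)+V'(y'),$$

so $(v,\xi'-v)$ is also optimal at $\xi'$. The case $y'<y$ is symmetric.

Interpolate such splittings along the chain of $\pi$. This gives affine functions $v_\pi,y_\pi$ with nonnegative slopes and $v_\pi+y_\pi=\xi$. Their values lie between those at $\mathbf0$ and $\mathbf1$, and hence in the required domains.

By Fact 1, the chain interpolants $\phi_\pi$ of $c(-v_\pi)$ and $\psi_\pi$ of $V'(y_\pi)$ majorize these functions. By optimality along the chain, $\phi_\pi+\psi_\pi=(V\circ\xi)^\pi$.

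Use the control $-\sum_\pi\lambda_\pi v_\pi$ and the majorant $\sum_\pi\lambda_\pi\phi_\pi$. The new state is $\sum_\pi\lambda_\pi y_\pi$. Convexity and (6) preserve the invariant. After the last step, it reads $\Theta\le J$. □

*Proof of Lemma 2.* Since the plant is not aligned, there are a control vector $e$, a disturbance vector $d$ and output functionals $a,a'$, in moving coordinates, with

$$ae\ne0,\qquad ad\ne0,\qquad (ae)(a'd)\ne(ad)(a'e).\tag{7}$$

Let $\nu\ge1$ be a common multiple of the orders of all roots of unity that are quotients of eigenvalues of $A$. Then $\bar A=A^\nu$ satisfies the hypothesis of Fact 2. Define

$$e[m]=\bar A^me,\qquad d[m]=\bar A^md,\qquad a[m]=a\bar A^{-m}.$$

These represent the same inputs and output, $m\nu$ periods earlier. We call $m$ their *depth*, and give $a'$ depth zero.

By Fact 2, there is a constant $m_0$ such that $a[m]e[m']$ and $a[m]d[m']$ are nonzero whenever $m'-m\ge m_0$. Enlarge $m_0$ so that an event at least $m_0$ deeper than another occurs strictly earlier.

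Let $\mathcal E$ and $\mathcal D$ be the spans of the $e[m]$ and of the $d[m]$. By the Cayley–Hamilton theorem and invertibility, each is spanned by any $n$ consecutive generators. In the rest of the proof, functionals are restricted to $\mathcal E+\mathcal D$.

Call $\ell$ *admissible* if there is no $m$ for which $\ell$ is a multiple of both $a[m]$ and $a[m+1]$. If a nonzero $\ell$ is not admissible, then $a$ is an eigenfunctional of $\bar A$ and $\ell$ is a multiple of $a$. In that case $\ell e[m]\ne0$ for all $m$. It follows that:

- $a'$ is admissible, by (7);
- every nonzero functional that vanishes at some $e[m]$ is admissible.

We build the rungs backward in time, starting from $\ell_{N+1}=a'$. Suppose the current functional $\ell$ is admissible, and let $\bar m$ be the largest depth used so far.

**Output.** Choose $m_a\in\{\bar m+m_0,\ \bar m+m_0+1\}$ such that $\ell$ is not a multiple of $a[m_a]$.

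**Disturbances.** Skip this choice for rung $N+1$. For every other rung, the previous choice of control ensures that $\ell$ is nonzero on $\mathcal D$. Among the $3n$ consecutive depths starting at $m_a+m_0$, at least three then have $\ell d[m]\ne0$. The ratios $a[m_a]d[m]/\ell d[m]$ at these depths are nonzero, so two of them have the same sign. Select those two disturbances.

**Control.** Consider the $n$ consecutive depths $m$ starting at $m_a+2m_0+3n$, and put

$$\gamma(m)=\frac{\ell e[m]}{a[m_a]e[m]}.$$

Because $a[m_a]$ is nonzero on $\mathcal D$, at most one number $\gamma^\star$ makes $\ell-\gamma^\star a[m_a]$ vanish on $\mathcal D$. If it exists, this functional is nonzero by the choice of $m_a$, and hence is nonzero on $\mathcal E$. One of our $n$ depths then has $\gamma(m)\ne\gamma^\star$.

In either case, we can choose $m$ so that

$$\ell'=\ell-\gamma(m)\,a[m_a]$$

is nonzero on $\mathcal D$. It vanishes at $e[m]$, so it is admissible, and the construction continues with $\ell'$.

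To obtain the normalizations of a ladder, rescale the disturbances, then the output, then the control. The choice of signs gives $\theta_j>0$.

Each rung increases the depth by a constant. Translating all times by the same amount preserves every pairing, so the first control can be placed in period 1.

Finally, each $\ell_j$ is $a'$ multiplied by at most $N+1$ matrices of the form

$$I-\frac{e[m]\,a[m_a]}{a[m_a]\,e[m]},$$

with all depths $O(N)$. All numbers therefore have polynomial bit length, and the construction takes polynomial time. □
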